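\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Lossless, Transformerless, Two-Position Step-Up Converter Can Be Minimum Phase With Four Switches but Not With Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Unstable zero dynamics are a basic obstacle to the regulation of boost and buck-boost converters, especially with a constant power load. This paper determines whether a different circuit can remove the obstacle. We consider the average, continuous conduction models of all circuits made of ideal uncoupled inductors, capacitors, and switches that alternate between two positions without forming capacitor loops or inductor cutsets. With two switches, the output voltage is never minimum phase at a gain $M\ge1$, whatever the order and the topology. At a regular operating point with $M>1$, the reciprocals of the zeros add up to a magnetic flux divided by the source voltage. This sum is at least $(1-1/M)T_s/\rho$, where $T_s$ is the switching period and $\rho$ the relative current ripple, and the boost converter attains the bound. If, in addition, the load has constant power and no inductor carries the sum or the difference of the source and load currents, then no state variable is minimum phase. In contrast, an explicit circuit with four switches can be made minimum phase on any compact interval of positive gains, for all positive load powers. A voltage PI controller stabilises it locally over any compact range of positive constant power loads.
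\end{abstract}

\noindent\textbf{Keywords:} DC-DC converter; constant power load; zero dynamics; right-half-plane zero; total unimodularity

\section{Introduction}

Step-up DC-DC converters supply a growing number of tightly regulated devices, which behave as constant power loads (CPLs). The output voltage of the classical step-up circuits is non-minimum phase. With a resistive load, the usual remedy is to regulate the inductor current instead \citep{Ort98}. \citet{He17} observed that a CPL takes this remedy away from the buck-boost converter, because the zero dynamics of both states are then unstable. They used this fact to refute an earlier design and to explain the poor performance of linear control, and they derived a rather involved adaptive controller. Later work has taken that design to experiments \citep{Sor19} and has analysed in detail the zero dynamics of the boost converter \citep{Fan25}. Each of these studies concerns one circuit. They leave open whether the obstacle belongs to these particular circuits or to the task of raising a voltage.

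Many step-up topologies are available \citep{For17}, and several ways of removing the right-half-plane zeros are known. Coupled inductors are used by \citet{Cal04} and \citet{Poo19}. Resistive effects are used in the damped filters of \citet{Mid76} and in the modulation scheme of \citet{Sab91}. The tri-state converter of \citet{Vis02} has a third switch position. The KY converter of \citet{Hwu09} connects a capacitor directly across the source, which is a dissipative operation. Thus each of these solutions leaves the class of lossless, transformerless circuits with two switch positions. This class contains the buck, boost, buck-boost, \'Cuk, SEPIC and Zeta converters, and infinitely many others. Its steady-state properties are well understood \citep{Wol72,Tym88,Mak89}. We are not aware of a corresponding theory of its zeros, nor of a minimum phase step-up converter that belongs to it.

For the average continuous conduction models of this class, which is defined precisely in Section~\ref{sec2}, we contribute the following.
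\begin{itemize}
\item[1)] A proof that no converter with two switches has a minimum phase output voltage at a gain $M\ge1$. For regular operating points with $M>1$, we compute the sum of the reciprocals of the zeros. We show that the boost converter minimises it for given gain, switching period and ripple.
\item[2)] An extension of the ``both states'' result of \citet{He17} to two-switch converters of any order with a CPL, at regular points with $M>1$. No state is minimum phase unless some inductor carries the sum or the difference of the source and load currents. An example shows that this exception is real.
\item[3)] A converter with four switches that can be made minimum phase at any gain, for all load powers. Hence four is exactly the least number of switches for $M\ge1$. For this circuit, local regulation with an unknown CPL in a given compact range needs neither a power estimator nor a current sensor.
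\end{itemize}

Some of the tools are classical. The use of graph theory to constrain all converters at once goes back to \citet{Wol72}. Reading the first-order coefficient of a numerator from the DC network is the idea of the time-constant methods of circuit analysis \citep{Mid98}. Our choice of component values follows \citet{Fis58}.

Section~\ref{sec2} gives the model, the main theorem and a general formula for the zeros. Section~\ref{sec3} treats the output voltage of two-switch converters, and Section~\ref{sec4} their other states. The four-switch converter is presented in Section~\ref{sec5}. Examples and conclusions are in Sections~\ref{sec6} and \ref{sec7}. The computations for the four-switch converter are in the appendix.

\section{System Model, Problem Formulation and Zero Dynamics Analysis}
\label{sec2}

This section describes the class of converters and derives an identity that is valid for any number of switches.

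\subsection{Model of a general converter}

\begin{assumption}\label{ass1}
The converter is a connected circuit made of one voltage source $E>0$, linear uncoupled inductors, linear capacitors, ideal switches and one load. The load is in parallel with one of the capacitors, denoted $C_o$. There are two positions $q\in\{0,1\}$, and each switch is closed in exactly one of them.
\end{assumption}

\begin{assumption}\label{ass2}
In each position, the source, the capacitors and the closed switches form a spanning tree of the circuit graph.
\end{assumption}

A diode in continuous conduction counts as a switch. Assumption~\ref{ass2} is the usual requirement on pulse-width modulated converters \citep{Mak89}. It excludes loops made of the source, capacitors and closed switches, and cutsets made of inductors and open switches. Since all spanning trees have the same size, the number of switches is even.

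Let $i\in\mathbb R^{n_L}$ be the inductor currents, $v$ the output voltage and $x$ the other capacitor voltages. The load current is $I=\ell(v)$, with $\ell$ smooth, and a CPL corresponds to $\ell(v)=P/v$. Kirchhoff's laws for the trees of Assumption~\ref{ass2} give the average model
\begin{equation}\label{sys}
\begin{aligned}
L\frac{di}{dt}&=Ee(u)-A(u)x-b(u)v,\\
C\frac{dx}{dt}&=A^\top(u)\,i,\\
C_o\frac{dv}{dt}&=b^\top(u)\,i-I,
\end{aligned}
\end{equation}
and the source delivers the current $i_E=e^\top(u)i$. Here $L$ and $C$ are positive diagonal matrices, and the duty ratio $u$ is the fraction of time spent in position $1$. The functions $e,A,b$ are affine, and $u=q$ gives the circuit equations in position $q$. We write $N:=[A\ \ b]$, and a prime denotes $d/du$.

The state and the load current determine all branch variables in each position. The \emph{average} of a branch variable is $u$ times its value in position $1$ plus $1-u$ times its value in position $0$. By linearity, the averages satisfy Kirchhoff's laws. The average inductor voltages and capacitor currents are the right-hand sides of \eqref{sys}.

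An \emph{operating point} is an equilibrium $(i_\star,x_\star,v_\star,u_\star)$ with $0<u_\star<1$ and load power $P=v_\star I_\star>0$. We orient the load so that $v_\star>0$ and $I_\star>0$, which covers inverting converters. The \emph{gain} is $M:=v_\star/E>0$.

The operating point is \emph{regular} if $N(u_\star)$ is square and invertible, that is, if the duty ratio and the load current determine the equilibrium. In that case we define, for $u$ near $u_\star$,
\begin{equation}\label{nm}
n(u):=N^{-\top}(u)\col(0,1),\qquad m(u):=n^\top(u)e(u).
\end{equation}
The equilibrium with duty ratio $u$ and load current $I$ is then
\begin{equation}\label{equ}
\col(x,v)=EN^{-1}(u)e(u),\qquad v=Em(u),\qquad i=In(u),\qquad i_E=Im(u).
\end{equation}

\subsection{Problem formulation and main theorem}

Let $y$ be a state variable. We denote by $\chi_y(s)$ the numerator, before cancellations, of the transfer function from $u$ to $y$ of the linearisation at an operating point. Up to a nonzero constant, it is the determinant of the Rosenbrock system matrix. Its roots are the \emph{zeros} of $y$. We call $y$ \emph{minimum phase} if $\chi_y(s)\neq0$ whenever $\operatorname{Re}s\ge0$. When the relative degree is well defined, the zeros are the eigenvalues of the linearised zero dynamics, so this is exponential stability of the zero dynamics \citep{Isi95}.

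The problem is to decide how many switches a minimum phase converter needs, when the numbers, values and connections of the inductors and capacitors are free.

\begin{theorem}\label{main}
Among the converters satisfying Assumptions~\ref{ass1} and \ref{ass2}, consider those whose average model has a minimum phase output voltage at an operating point of gain $M$. Their least number of switches is two if $0<M<1$, and four if $M\ge1$.
\end{theorem}

The proof is completed at the end of Section~\ref{sec5}.

\subsection{A formula for the zeros of the output voltage}

Define
\[
a:=Ee'-N'\col(x_\star,v_\star),\qquad \col(c,d):=N'^\top i_\star,
\]
with $d$ scalar. Setting $\delta v=0$ in the linearisation of \eqref{sys} shows that, up to a nonzero constant,
\begin{equation}\label{ros}
\chi_v(s)=\det R(s),\qquad
R(s):=\begin{bmatrix}sL&A&-a\\-A^\top&sC&-c\\b^\top&0&d\end{bmatrix},
\end{equation}
with $A$ and $b$ evaluated at $u_\star$. The load enters only through the operating point.

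\begin{proposition}\label{prosum}
Let Assumptions~\ref{ass1} and \ref{ass2} hold. Then $\chi_v(0)\ne0$ if and only if the operating point is regular and $m'(u_\star)\neq0$. In that case the zeros $z_j$ of $v$, counted with multiplicity, satisfy
\begin{equation}\label{sum}
\tau:=\sum_j\frac1{z_j}=\frac{I_\star}{E}\,\frac{n^\top Ln'}{m'}\bigg|_{u=u_\star}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that the point is not regular. If $N^\top\xi=0$ with $\xi\ne0$, then $\col(\xi,0,0)\in\ker R(0)$. Otherwise $N\eta=0$ for some $\eta=\col(\eta_x,\eta_v)\neq0$. The equilibrium equation $N^\top i_\star=\col(0,I_\star)$ gives $\eta_vI_\star=0$, so $\eta_v=0$ and $\col(0,\eta_x,0)\in\ker R(0)$. In both cases $\chi_v(0)=0$.

Now let the point be regular. Differentiating \eqref{nm} and \eqref{equ}, and using $n^\top A=0$ and $n^\top b=1$, we get
\begin{equation}\label{der}
N\col(x',v')=a,\qquad n^\top a=Em',\qquad \col(c,d)=-I_\star N^\top n'.
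\end{equation}
If $m'=0$, these identities show that $\col(I_\star n',x',1)\in\ker R(0)$.

Let $m'\neq0$. The equation $R(0)\col(\delta i,\delta x,\delta u)=\col(\mu_1,\mu_2,0)$ reads
\[
A\,\delta x-a\,\delta u=\mu_1,\qquad N^\top(\delta i-I_\star n'\delta u)=-\col(\mu_2,0).
\]
Multiplying the first equation by $n^\top$ gives $\delta u=-n^\top\mu_1/(Em')$. Since $A$ has full column rank,
\begin{equation}\label{blocks}
\mu_1=0\ \Rightarrow\ \delta u=0,\ \delta x=0,
\qquad\qquad
\mu_2=0\ \Rightarrow\ \delta i=-\frac{I_\star\, n'n^\top}{Em'}\,\mu_1 .
\end{equation}
Hence $R(0)$ is invertible, and \eqref{blocks} gives the first two diagonal blocks of its inverse. By Jacobi's formula,
\[
-\sum_j\frac1{z_j}=\frac{1}{\chi_v(0)}\frac{d\chi_v}{ds}(0)=\tr\big[R^{-1}(0)\diag(L,C,0)\big]=-\frac{I_\star\, n^\top Ln'}{Em'}.\qedhere
\]
\end{proof}

The right-half-plane zero of the boost converter is commonly explained by saying that the inductor must be charged before the output can rise. Formula \eqref{sum} makes this explanation exact. It states that $I_\star\tau$ is the derivative of the equilibrium magnetic energy with respect to $v$, at fixed load current. The capacitances play no role.

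\section{Converters With Two Switches}
\label{sec3}

In this section we show that, with two switches and $M>1$, the magnetic energy always increases with the output voltage. We first describe the equilibria. The form of $m$ given below is known \citep{Tym88,Mak89}, and we derive it together with the other facts that we need.

\begin{proposition}\label{prostr}
Consider a converter with two switches satisfying Assumptions~\ref{ass1} and \ref{ass2}, at a regular operating point near which $m\not\equiv1$. The following holds.
\begin{description}
\item[P1:] The source, the load and the inductors form a spanning tree $\mathcal T$.
\item[P2:] There are constant vectors $\alpha,\beta\in\{0,\pm1\}^{n_L}$ such that $n(u)=\alpha+\beta m(u)$.
\item[P3:] $m=\varphi/\kappa$, where $\varphi$ and $\kappa$ are affine, their values at $u=0$ and $u=1$ belong to $\{0,\pm1\}$, and $\varphi(1)\kappa(0)-\varphi(0)\kappa(1)=\pm1$. Moreover, $m'(u_\star)\ne0$ and
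\begin{equation}\label{betaa}
\beta^\top a=-E\,\kappa'/\kappa(u_\star).
\end{equation}
\end{description}
\end{proposition}

\begin{proof}
Throughout we use the equilibria \eqref{equ} with $I=I_\star$ and $u$ near $u_\star$.

(P1) Since $N$ is square, there are $n_L$ capacitors, including $C_o$. By Assumption~\ref{ass2}, a spanning tree has $n_L+2$ branches. So does $\mathcal T$, and it suffices to show that $\mathcal T$ has no loop.

The signed incidence vector $\xi$ of a loop of inductors would satisfy $\xi^\top N=0$ by the voltage law, contradicting regularity. Any other loop in $\mathcal T$ contains the source or the load. Average inductor voltages vanish at equilibrium, so the voltage law would give $E=0$, $m\equiv0$ or $m\equiv\pm1$. All of these are excluded, because $m(u_\star)>0$ and $m\not\equiv1$.

(P2) The links of $\mathcal T$ are the capacitors and the switches. With associated reference directions, Kirchhoff's laws read
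\begin{equation}\label{kir}
v_\lambda=\sum_{t\in\mathcal T}F_{t\lambda}v_t\quad(\lambda\notin\mathcal T),\qquad
i_t=-\sum_{\lambda\notin\mathcal T}F_{t\lambda}i_\lambda\quad(t\in\mathcal T).
\end{equation}
The matrix $F$ is a network matrix. It is therefore totally unimodular, that is, all its minors belong to $\{0,\pm1\}$ \citep[Section~19.3]{Sch86}. We label the load by $Y$ and the source by $E$, and orient the source along $i_E$.

Let $S_q$ be the switch that is closed in position $q$. Let $f_t$ be row $t$ of $F$, restricted to the columns $S_1,S_0$, and let $i_S\in\mathbb R^2$ be the average currents of these switches. Average capacitor currents vanish at equilibrium, so
\[
I=-f_Yi_S,\qquad Im(u)=-f_Ei_S,\qquad In_k(u)=-f_ki_S .
\]
In particular $f_Y\ne0$. If $f_E$ were a multiple of $f_Y$, we would have $m\equiv0$ or $m\equiv\pm1$. Hence the rows $f_Y,f_E$ have determinant $\pm1$. Cramer's rule and total unimodularity give
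\begin{equation}\label{fk}
f_k=\alpha_kf_Y+\beta_kf_E,\qquad \alpha_k,\beta_k\in\{0,\pm1\},
\end{equation}
which proves P2.

(P3) The source and the capacitors form a spanning forest with two components, and each switch joins these components. Orient both switches from the first component to the second. The cut between the components contains only the switches and some inductors. Thus, for a given state, the closed switch carries the same current $J$ in both positions, and $i_S=J\col(u,1-u)$. Define
\[
\kappa(u):=-f_Y\col(u,1-u),\qquad \varphi(u):=-f_E\col(u,1-u).
\]
Then $I=J\kappa$ and $Im=J\varphi$, so $\kappa\neq0$ and $m=\varphi/\kappa$. The determinant condition was proved above. It gives $m'=\pm1/\kappa^2$, and hence $m''=-2m'\kappa'/\kappa$.

Finally, regard $a=Ee'-N'\col(x,v)$ as a function of $u$ along the equilibria. Since $e'$ and $N'$ are constant and $n^\top N'=-n'^\top N$, the first identity in \eqref{der} gives
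\[
n^\top a'=-n^\top N'\col(x',v')=n'^\top a .
\]
Differentiating $Em'=n^\top a$ now yields $Em''=2n'^\top a=2m'\beta^\top a$, which is \eqref{betaa}.
\end{proof}

By P2, the equilibrium current of inductor $k$ is $\alpha_kI+\beta_ki_E$, however large the circuit is. We define
\[
\mathcal B:=\{k\;|\;\beta_k\ne0\},
\]
the set of inductors whose current depends on the source current. We call an inductor \emph{common} if $\alpha_k\beta_k\neq0$. Up to sign, it then carries the sum or the difference of the source and load currents.

At the operating point, the inductor voltages in position $1$ are $(1-u_\star)a$. For a switching period $T_s$, the usual first-order value of the peak-to-peak current ripple is therefore
\begin{equation}\label{rip}
\Delta_k:=u_\star(1-u_\star)T_s|a_k|/L_k .
\end{equation}

\begin{proposition}\label{protwo}
Consider a converter with two switches satisfying Assumptions~\ref{ass1} and \ref{ass2}, with any load.
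\begin{description}
\item[P1:] At a regular operating point with $M>1$, the set $\mathcal B$ is nonempty and
\begin{equation}\label{flux}
\tau=\sum_j\frac1{z_j}=\frac1E\sum_{k\in\mathcal B}L_k|i_{k\star}|>0 .
\end{equation}
In particular, the output voltage has a zero in the open right half-plane.
\item[P2:] At such a point, if $\Delta_k\le\rho|i_{k\star}|$ for all $k\in\mathcal B$ and some $\rho>0$, then
\begin{equation}\label{bound}
\tau\ge\Big(1-\frac1M\Big)\frac{T_s}{\rho}.
\end{equation}
The boost converter with relative ripple $\rho$ attains equality.
\item[P3:] The output voltage is not minimum phase at any operating point with $M\ge1$.
\end{description}
\end{proposition}

\begin{proof}
Let the point be regular with $M>1$, so that Proposition~\ref{prostr} applies. Writing $u$ for $u_\star$, we first prove
\begin{equation}\label{key}
u(1-u)\,\big|\kappa'/\kappa(u)\big|\ \ge\ 1-1/M .
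\end{equation}
We may change the signs of both $\kappa$ and $\varphi$, and exchange the names of the two positions. This leaves three cases.
\begin{itemize}
\item If $\kappa=1$, then $M=|\varphi|\le1$, which is excluded.
\item If $\kappa=1-u$, then $M\le1/(1-u)$. Hence $1-1/M\le u$, which is \eqref{key}.
\item If $\kappa=1-2u$ and $u<1/2$, the determinant condition reads $\varphi(0)+\varphi(1)=\pm1$. One of these two values vanishes, so $|\varphi|\le1-u$ and
\[
1-\frac1M\le\frac u{1-u}\le\frac{2u(1-u)}{1-2u}.
\]
\end{itemize}
Combining \eqref{key} with \eqref{betaa} we obtain
\begin{equation}\label{asum}
u(1-u)\sum_{k\in\mathcal B}|a_k|\ \ge\ E(1-1/M)>0 .
\end{equation}

(P1) By \eqref{asum}, $\mathcal B$ is nonempty. Substituting $n'=\beta m'$ in \eqref{sum} gives
\begin{equation}\label{signed}
\tau=\frac1E\sum_{k\in\mathcal B}L_k\beta_ki_{k\star},\qquad \beta_ki_{k\star}=I_\star(M+\alpha_k\beta_k)\quad(k\in\mathcal B).
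\end{equation}
Each term is positive because $M>1$. This proves \eqref{flux}. Some $1/z_j$, and hence some $z_j$, has positive real part.

(P2) By \eqref{rip}, $L_k|i_{k\star}|\ge u(1-u)T_s|a_k|/\rho$. Summing over $\mathcal B$ and using \eqref{asum} gives \eqref{bound}. The boost converter has one inductor, $M=1/(1-u)$ and $a=E/(1-u)$, so all these inequalities are equalities.

(P3) By P1 and Proposition~\ref{prosum}, it remains to consider a regular point with $M=1$ and $m'\neq0$. Proposition~\ref{prostr} applies, and \eqref{signed} gives $\tau\ge0$. Suppose that $v$ is minimum phase. Then it has no zeros, so its relative degree in the linearisation equals the order $2n_L$.

By \eqref{ros} we may take a constant current load. The state matrix $\mathsf A$ of the linearisation $(\mathsf A,\mathsf B,\mathsf C)$ then maps currents to voltages and voltages to currents. The rows $\mathsf C\mathsf A^k$, $0\le k\le2n_L-2$, are independent and annihilate $\mathsf B$. The $n_L$ rows with even $k$ involve only the $n_L$ capacitor voltages. Therefore the voltage components of $\mathsf B$ vanish, that is, $\col(c,d)=0$.

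By \eqref{der}, $n'=0$, so $\beta=0$. By \eqref{betaa}, $\kappa$ is constant, so $\kappa=\pm1$. Thus $m$ is affine, $|m|\le1$ on $[0,1]$, and $m=1$ at the interior point $u_\star$. This forces $m'=0$, a contradiction.
\end{proof}

\begin{remark}
For a stabilisable and detectable linear plant, initially at rest, no stabilising controller tracks a unit step with an integral square error below $2\sum_{\operatorname{Re}z_j>0}1/z_j$ \citep{Qiu93}. This quantity is at least $2\tau$. In the setting of P2, the small-signal tracking cost is therefore at least $2(1-1/M)T_s/\rho$, for every such controller and every two-switch topology. The factor $1-1/M$ also appears in the steady-state power bounds of \citet{Wol72}.
\end{remark}

\begin{remark}
For a fixed design, the unstable zero survives sufficiently small parasitic resistances, by continuity. The proof also shows how much deliberate damping is necessary. A series $RC$ damper of time constant $T_j$, placed across a capacitor, adds a term proportional to $s/(1+sT_j)$ to its admittance and multiplies the determinant \eqref{ros} by $1+sT_j$. By \eqref{blocks}, the capacitor admittances do not affect the first-order coefficient of that determinant. The sum of the reciprocals of the zeros becomes $\tau-\sum_jT_j$. Hence an unstable zero remains whenever $\sum_jT_j<\tau$.
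\end{remark}

\section{Zero Dynamics of the Other States With a Constant Power Load}
\label{sec4}

We now ask whether some other state can be regulated in place of the output voltage. This matters for the standard passivity-based and sliding mode designs. They hold one state at its reference and so inherit its zero dynamics \citep{Ort98,He17}.

\begin{proposition}\label{procpl}
Consider a converter with two switches and a CPL, satisfying Assumptions~\ref{ass1} and \ref{ass2}, at a regular operating point with $M>1$.
\begin{description}
\item[P1:] The current of an inductor that is not common is not minimum phase.
\item[P2:] If there is no common inductor, or if $M>(1+\sqrt5)/2$, then no capacitor voltage is minimum phase.
\end{description}
In particular, a converter without common inductors has no minimum phase state variable.
\end{proposition}

\begin{proof}
Since $N$ is invertible, the linearisation has no pole at $s=0$. The DC gain from $u$ to $v$ is $Em'\ne0$. For any state $y$, the ratio of transfer functions $\delta y/\delta v$ is therefore analytic at $s=0$, and it is a nonzero constant multiple of $\chi_y/\chi_v$. If it vanishes at $s=0$, then $\chi_y(0)=0$. Otherwise we write
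\[
\delta y/\delta v=r_0\big(1-\theta s+O(s^2)\big),\qquad r_0\ne0,
\]
and the reciprocals of the zeros of $y$ add up to $\tau+\theta$. In this second case it suffices to show that $\tau+\theta>0$.

Let $g:=P/v_\star^2$, so that $\delta I=-g\,\delta v$. Along the equilibria $i_k=\alpha_kP/v+\beta_kP/E$, which gives
\begin{equation}\label{dik}
\delta i_k/\delta v=-g\alpha_k+O(s).
\end{equation}
Let the index $j$ run over all capacitors, including $C_o$, with voltages $x_j$. Put $\gamma_j:=F_{Yj}$ and $\sigma_{kj}:=F_{kj}$. The voltage law in \eqref{kir} and \eqref{dik} yield
\begin{equation}\label{dxj}
\delta x_j/\delta v=\gamma_j-sg\sum_kL_k\alpha_k\sigma_{kj}+O(s^2).
\end{equation}

Let $k\notin\mathcal B$, so that $f_k=\alpha_kf_Y$ by \eqref{fk}. Choose a switch $S$ with $F_{YS}\neq0$. The minor of $F$ with rows $Y,k$ and columns $S,j$ equals $F_{YS}(\sigma_{kj}-\alpha_k\gamma_j)$, and it cannot be $\pm2$. Consequently
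\begin{equation}\label{sign}
0\le\alpha_k\sigma_{kj}\gamma_j\le\gamma_j^2\qquad(k\notin\mathcal B).
\end{equation}

(P1) If $\alpha_k=0$, then \eqref{dik} vanishes at $s=0$. Otherwise $k\notin\mathcal B$, and the current law in \eqref{kir} gives
\[
\delta i_k=\alpha_k\,\delta I+s\sum_j(\alpha_k\gamma_j-\sigma_{kj})C_j\,\delta x_j .
\]
By \eqref{dxj} and \eqref{sign},
\[
\theta=\frac1g\sum_jC_j(\gamma_j^2-\alpha_k\sigma_{kj}\gamma_j)\ge0,
\]
and $\tau+\theta>0$ follows from \eqref{flux}.

(P2) If $\gamma_j=0$, then \eqref{dxj} vanishes at $s=0$. Otherwise we use \eqref{signed}, \eqref{dxj} and $I_\star/E=gM$ to get
\[
\frac{\tau+\theta}{g}=\sum_{k\in\mathcal B}L_k\big(M^2+\alpha_k\beta_kM+\alpha_k\sigma_{kj}\gamma_j\big)+\sum_{k\notin\mathcal B}L_k\alpha_k\sigma_{kj}\gamma_j .
\]
The second sum is nonnegative by \eqref{sign}. The first sum is nonempty. Its bracket equals $M^2$ if inductor $k$ is not common, and is at least $M^2-M-1$ if it is. Under either hypothesis of P2, all the brackets are positive.
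\end{proof}

The boost, \'Cuk, SEPIC and Zeta converters have no common inductor, and adding $LC$ filters at their input or output does not create one. With a CPL and $M>1$, none of their states is minimum phase. The inductor of the buck-boost converter is common, and its current is non-minimum phase by the direct computation of \citet{He17}. Section~\ref{sec6} shows that in other circuits a common inductor current can be minimum phase.

\section{A Minimum Phase Step-Up Converter With Four Switches}
\label{sec5}

By \eqref{sum}, it is natural to look for a circuit with an inductor whose current falls as the gain rises. This alone is not sufficient, since all the faster zeros must be stable too. The following circuit meets both requirements. Its nodes are $0,\dots,7$, with node $0$ as ground, and each branch is oriented from its first node to its second.

\begin{center}
\begin{tabular}{ll}
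\hline
Source & $(1,0)$\\
Load and $C_o$ & $(7,0)$\\
Inductors & $L_1:(1,2),\quad L_2:(3,4),\quad L_3:(4,5),\quad L_4:(0,6)$\\
Capacitors & $C_1:(3,0),\quad C_2:(4,0),\quad C_3:(5,6)$\\
Switches closed in position $1$ & $(2,0),\quad(5,7)$\\
Switches closed in position $0$ & $(2,3),\quad(6,3)$\\
\hline
\end{tabular}
\end{center}

In each position, the source, the four capacitors and the two closed switches connect the eight nodes. Hence Assumptions~\ref{ass1} and \ref{ass2} hold. With $w:=1-u$, the average model is
\begin{equation}\label{four}
\begin{aligned}
L_1\frac{di_1}{dt}&=E-wx_1, & C_1\frac{dx_1}{dt}&=w(i_1+i_3+i_4)-i_2,\\
L_2\frac{di_2}{dt}&=x_1-x_2, & C_2\frac{dx_2}{dt}&=i_2-i_3,\\
L_3\frac{di_3}{dt}&=x_2-w(x_1+x_3)-uv,\qquad & C_3\frac{dx_3}{dt}&=wi_3-ui_4,\\
L_4\frac{di_4}{dt}&=u(x_3-v)-wx_1, & C_o\frac{dv}{dt}&=u(i_3+i_4)-I .
\end{aligned}
\end{equation}
Its equilibria are
\begin{equation}\label{foureq}
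m(u)=\frac1{1-u}-\frac1u,\qquad x_1=x_2=x_3=\frac Ew,\qquad i=I\col\Big(m(u),\,1,\,1,\,\frac wu\Big).
\end{equation}
The gain increases from $0$ to $\infty$ as $u$ runs over $(\frac12,1)$, while $i_4/I$ decreases. At these equilibria, the signs of the switch currents and voltages allow the switches of position $1$ to be transistors and the other two to be diodes.

\begin{proposition}\label{profour}
Fix $E>0$ and a compact interval $\mathcal M\subset(0,\infty)$. There exist positive $L_1,\dots,L_4$ and $C_1,C_2,C_3$ such that, for every $C_o>0$, the converter \eqref{four} has the following properties.
\begin{description}
\item[P1:] At every operating point with $M\in\mathcal M$, for every load and every power $P>0$, the output voltage has relative degree one and is minimum phase.
\item[P2:] Let the load be a CPL with $P$ in a compact interval $\mathcal P\subset(0,\infty)$, and fix $\lambda>0$. There exists $k_0$ such that, for all $k_p>k_0$, the PI controller
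\begin{equation}\label{pi}
u=k_p(v_\star-v)+u_I,\qquad \frac{du_I}{dt}=k_p\lambda(v_\star-v)
\end{equation}
makes the operating point, with $u_I=u_\star$, locally exponentially stable for all $P\in\mathcal P$ and all $v_\star/E\in\mathcal M$.
\end{description}
\end{proposition}

The proof is given in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{main}]
The number of switches is even, and without switches $\chi_v\equiv0$. The buck converter has two switches and attains every $M\in(0,1)$. For it, \eqref{ros} gives $\chi_v=E$, so it is minimum phase. For $M\ge1$, two switches are excluded by P3 of Proposition~\ref{protwo}, and four suffice by Proposition~\ref{profour}.
\end{proof}

\section{Examples}
\label{sec6}

\subsection{Classical converters}

For the buck-boost converter, \eqref{flux} gives the single zero $z=E/(Li_\star)$.\footnote{In the normalised variables of \citet{He17} this is $1/x_{1\star}$. The value $(x_{1\star}-D)/x_{1\star}^2$ in the arXiv version of that paper comes from a slip in a substitution, which does not affect its conclusion.} For the \'Cuk converter, with input inductor $L_1$ and transfer capacitor $C_1$, a direct computation shows that $\chi_v$ is proportional to
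\[
1-\frac{L_1i_{1\star}}{E}\,s+\frac{L_1C_1}{1-u_\star}\,s^2 .
\]
The zeros may be real or complex, and their reciprocals add up to $L_1i_{1\star}/E$, in agreement with \eqref{flux}. For $M=4$, a switching frequency of $100$~kHz and a ripple of $20\%$, the bound \eqref{bound} is $\tau\ge37.5\,\mu$s.

\subsection{A minimum phase common inductor current}

Take a boost converter and insert an inductor $L_2$ between the transistor and ground. Connect a capacitor $C_1$ from the output to the node between the transistor and $L_2$. With a CPL, the model is
\begin{align*}
L_1\frac{di_1}{dt}&=E-v+ux, & C_1\frac{dx}{dt}&=i_2-ui_1,\\
L_2\frac{di_2}{dt}&=v-x, & C_o\frac{dv}{dt}&=i_1-i_2-\frac Pv .
\end{align*}
Here $M=1/(1-u_\star)$, and $L_2$ is common because $i_2=i_E-I$ at equilibrium. Setting $\delta i_2=0$ in the linearisation gives, with $g=P/v_\star^2$ and up to a constant factor,
\[
\chi_{i_2}(s)=L_1C_os^2+\Big[\frac{(1-u_\star)(u_\star C_o+C_1)}{g}-gL_1\Big]s+(1-u_\star)^2 .
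\]
Thus $i_2$ is minimum phase if and only if $g^2L_1<(1-u_\star)(u_\star C_o+C_1)$. The exception in P1 of Proposition~\ref{procpl} cannot be removed.

\subsection{Component values for the four-switch converter}

Let $u_\star=2/3$, so that $M=3/2$, and take
\[
(L_1,L_2,L_3,L_4)=(10,\,500,\,10,\,2000)\,\mu\mathrm H,\qquad (C_1,C_2,C_3)=(10,\,100,\,100)\,\mu\mathrm F .
\]
Measure time in units of $10\,\mu$s, and let $r=2E/I_\star$ in ohms. The characteristic polynomial of the zero dynamics \eqref{zd} is then proportional to $r\,p_e(-s^2)+s\,p_o(-s^2)$, where
\begin{align*}
p_e(t)&=5-15\,577\,t+1\,628\,970\,t^2-27\,135\,000\,t^3,\\
p_o(t)&=185-416\,950\,t+22\,269\,000\,t^2-27\,000\,000\,t^3 .
\end{align*}
Their signs are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$t$&$0$&$0.0004$&$0.005$&$0.015$&$0.03$&$0.1$&$1$\\\hline
$p_e$&$+$&$-$&$-$&$+$&$+$&$-$&$-$\\
$p_o$&$+$&$+$&$-$&$-$&$+$&$+$&$-$
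\end{tabular}
\end{center}
The roots of $p_e$ and $p_o$ are therefore positive, simple and interlaced, starting with a root of $p_e$. By the Hermite--Biehler theorem, all seven zeros lie in the open left half-plane for every $r>0$, that is, for every load power.

\section{Conclusions}
\label{sec7}

For the average continuous conduction models of lossless, transformerless, two-position converters, the obstacle found in the boost and buck-boost circuits is shared by every step-up circuit with two switches. Adding inductors and capacitors cannot remove it, nor reduce it below that of the boost converter in the sense of \eqref{bound}. With a CPL and no common inductor, it affects every state at a regular operating point. A second pair of switches, driven by the same signal, is enough to make the output voltage minimum phase at any gain and for all load powers.

Several questions remain open. The four-switch converter has order eight, and we have not determined the least possible order. Its component values have not been optimised for size, and the PI result is local and does not cover saturation or switching effects. Finally, we do not know whether a capacitor voltage can be minimum phase with a CPL when there is a common inductor and $1<M\le(1+\sqrt5)/2$.

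\appendix
\section{Proof of Proposition~\ref{profour}}
\label{app}

We write $u$ for $u_\star$. It ranges over the compact interval $\mathcal U:=m^{-1}(\mathcal M)\subset(\frac12,1)$.

(P1) The control enters the equation for $v$ with coefficient $J/C_o$, where $J:=i_{3\star}+i_{4\star}=I_\star/u>0$. Hence the relative degree is one. Setting $\delta v=0$ in the linearisation of \eqref{four} gives
\[
\delta u=-u(\delta i_3+\delta i_4)/J .
\]
From \eqref{foureq},
\[
a=\frac Ew\col\Big(1,\,0,\,\frac1u,\,\frac1u\Big),\qquad c=-I_\star\col\Big(\frac1w,\,0,\,\frac1u\Big).
\]
Define
\[
r:=\frac{uE}{wI_\star}>0,\qquad h:=\frac{u^2+w^2}{w},
\]
and order the variables as $\zeta:=\col(\delta i_3,\delta x_1,\delta i_1,\delta x_2,\delta i_2,\delta x_3,\delta i_4)$. With $\Lambda:=\diag(L_3,C_1,L_1,C_2,L_2,C_3,L_4)$, the linearised zero dynamics are
\begin{equation}\label{zd}
\Lambda\dot\zeta=-K\zeta,\qquad
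K:=\begin{bmatrix}
r&w&0&-1&0&w&r\\
-h&0&-w&0&1&0&-h\\
ur&w&0&0&0&0&ur\\
1&0&0&0&-1&0&0\\
0&-1&0&1&0&0&0\\
-1&0&0&0&0&0&0\\
r&w&0&0&0&-u&r
\end{bmatrix}.
\end{equation}
Using $u+w=1$, the leading principal minors of $K$, of orders one to seven, are
\begin{equation}\label{minors}
r,\quad u^2+w^2,\quad w^3r,\quad w^2,\quad w(w+u^2)r,\quad w^3,\quad w(u^2+w^2)r .
\end{equation}
All of them are positive.

We first choose $\Lambda$ for $r=1$. The argument is that of \citet{Fis58} and \citet{Bal70}, made uniform in $u$. Let $K_k$ be the leading $k\times k$ block of $K$. We construct positive diagonal matrices $D_k$, independent of $u$, such that $D_kK_k$ has its spectrum in the open right half-plane for all $u\in\mathcal U$.

Take $D_1=1$. Given $D_k$, put $D_{k+1}=\diag(D_k,\varepsilon)$. At $\varepsilon=0$, the eigenvalues of $D_{k+1}K_{k+1}$ are those of $D_kK_k$ and a simple zero. By compactness of $\mathcal U$, there is $\varepsilon>0$ such that, for all $u\in\mathcal U$, $k$ eigenvalues remain in the open right half-plane and the last one is separated from them, near the origin. The last eigenvalue is therefore real, and the product of the others is positive. It is itself positive, because $\det(D_{k+1}K_{k+1})>0$ by \eqref{minors}. This completes the induction. We set $\Lambda:=D_7^{-1}$, so that
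\[
p(s,r):=\det(s\Lambda+K)
\]
is Hurwitz for $r=1$ and all $u\in\mathcal U$.

Next we fix $u$ and let $r$ vary. The part of $K$ that multiplies $r$ has rank one, so $p(s,r)=p_0(s)+rp_1(s)$. With $\Sigma:=\diag(1,-1,1,-1,1,-1,1)$ we have $\Sigma K(r)\Sigma=-K(-r)$, and hence $p(-s,-r)=-p(s,r)$. Thus $p_0$ is odd and $p_1$ is even.

On the imaginary axis, $p_0$ is imaginary and $p_1$ is real. An imaginary root for some $r>0$ would then be a root of both, and so of $p(\cdot,1)$, which is impossible. The leading coefficient $\det\Lambda$ does not depend on $r$. By continuity of the roots, $p(\cdot,r)$ is Hurwitz for every $r>0$. This proves P1.

(P2) The transfer function from $u$ to $v$ is $(J/C_o)\,\hat p(s)/Q(s)$. Here $\hat p:=p/\det\Lambda$ is monic and Hurwitz of degree seven, and $Q$ is the monic open-loop characteristic polynomial, of degree eight. With the controller \eqref{pi}, the closed-loop characteristic polynomial is
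\[
sQ(s)+k_p\frac{J}{C_o}(s+\lambda)\hat p(s).
\]
The data $Q$, $\hat p$ and $J>0$ depend continuously on $(u,P)\in\mathcal U\times\mathcal P$.

Consider any sequence with $k_p\to\infty$ along which $(u,P)$ converges. Dividing by $k_p$ and applying Rouch\'e's theorem, we see that eight roots converge to those of the limit of $(s+\lambda)\hat p(s)$, which is Hurwitz. The sum of all nine roots is $-k_pJ/C_o+O(1)$, so the real part of the ninth tends to $-\infty$. The closed-loop polynomial is therefore eventually Hurwitz along every such sequence. By compactness of $\mathcal U\times\mathcal P$, there is $k_0$ such that it is Hurwitz for all $k_p>k_0$ and all $(u,P)$. Lyapunov's indirect method completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Ballantine(1970)]{Bal70}
Ballantine, C.~S. (1970). Stabilization by a diagonal matrix. \emph{Proceedings of the American Mathematical Society}, 25, 728--734.

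\bibitem[Calvente et~al.(2004)]{Cal04}
Calvente, J., Mart\'inez-Salamero, L., Valderrama, H., \& Vidal-Idiarte, E. (2004). Using magnetic coupling to eliminate right half-plane zeros in boost converters. \emph{IEEE Power Electronics Letters}, 2(2), 58--62.

\bibitem[Fang et~al.(2025)]{Fan25}
Fang, L., Ortega, R., \& Gri\~n\'o, R. (2025). Voltage control of the boost converter: PI vs.\ nonlinear passivity-based control. arXiv:2505.23112.

\bibitem[Fisher and Fuller(1958)]{Fis58}
Fisher, M.~E., \& Fuller, A.~T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proceedings of the Cambridge Philosophical Society}, 54, 417--425.

\bibitem[Forouzesh et~al.(2017)]{For17}
Forouzesh, M., Siwakoti, Y.~P., Gorji, S.~A., Blaabjerg, F., \& Lehman, B. (2017). Step-up DC-DC converters: A comprehensive review of voltage-boosting techniques, topologies, and applications. \emph{IEEE Transactions on Power Electronics}, 32(12), 9143--9178.

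\bibitem[He et~al.(2017)]{He17}
He, W., Ortega, R., Machado, J.~E., \& Li, S. (2017). An adaptive passivity-based controller of a buck-boost converter with a constant power load. arXiv:1712.07792. Published in \emph{Asian Journal of Control}, 21(2).

\bibitem[Hwu and Yau(2009)]{Hwu09}
Hwu, K.~I., \& Yau, Y.~T. (2009). KY converter and its derivatives. \emph{IEEE Transactions on Power Electronics}, 24(1), 128--137.

\bibitem[Isidori(1995)]{Isi95}
Isidori, A. (1995). \emph{Nonlinear Control Systems} (3rd ed.). Springer.

\bibitem[Maksimovi\'c and \'Cuk(1989)]{Mak89}
Maksimovi\'c, D., \& \'Cuk, S. (1989). General properties and synthesis of PWM DC-to-DC converters. \emph{IEEE Power Electronics Specialists Conference}.

\bibitem[Middlebrook(1976)]{Mid76}
Middlebrook, R.~D. (1976). Input filter considerations in design and application of switching regulators. \emph{IEEE Industry Applications Society Annual Meeting}.

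\bibitem[Middlebrook et~al.(1998)]{Mid98}
Middlebrook, R.~D., Vorp\'erian, V., \& Lindal, J. (1998). The N extra element theorem. \emph{IEEE Transactions on Circuits and Systems I}, 45(9), 919--935.

\bibitem[Ortega et~al.(1998)]{Ort98}
Ortega, R., Lor\'ia, A., Nicklasson, P.~J., \& Sira-Ram\'irez, H. (1998). \emph{Passivity-Based Control of Euler-Lagrange Systems}. Springer.

\bibitem[Poorali and Adib(2019)]{Poo19}
Poorali, B., \& Adib, E. (2019). Right-half-plane zero elimination of boost converter using magnetic coupling with forward energy transfer. \emph{IEEE Transactions on Industrial Electronics}. doi:10.1109/TIE.2019.2891408.

\bibitem[Qiu and Davison(1993)]{Qiu93}
Qiu, L., \& Davison, E.~J. (1993). Performance limitations of non-minimum phase systems in the servomechanism problem. \emph{Automatica}, 29(2), 337--349.

\bibitem[Sable et~al.(1991)]{Sab91}
Sable, D.~M., Cho, B.~H., \& Ridley, R.~B. (1991). Use of leading-edge modulation to transform boost and flyback converters into minimum-phase-zero systems. \emph{IEEE Transactions on Power Electronics}, 6(4), 704--711.

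\bibitem[Schrijver(1986)]{Sch86}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Soriano-Rangel et~al.(2019)]{Sor19}
Soriano-Rangel, C.~A., He, W., Mancilla-David, F., \& Ortega, R. (2019). Voltage regulation in buck-boost converters feeding an unknown constant power load: An adaptive passivity-based control. arXiv:1909.04438.

\bibitem[Tymerski and Vorp\'erian(1988)]{Tym88}
Tymerski, R., \& Vorp\'erian, V. (1988). Generation and classification of PWM DC-to-DC converters. \emph{IEEE Transactions on Aerospace and Electronic Systems}, 24(6), 743--754.

\bibitem[Viswanathan et~al.(2002)]{Vis02}
Viswanathan, K., Oruganti, R., \& Srinivasan, D. (2002). A novel tri-state boost converter with fast dynamics. \emph{IEEE Transactions on Power Electronics}, 17(5), 677--683.

\bibitem[Wolaver(1972)]{Wol72}
Wolaver, D.~H. (1972). Basic constraints from graph theory for DC-to-DC conversion networks. \emph{IEEE Transactions on Circuit Theory}, 19(6), 640--648.

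\end{thebibliography}

\end{document}
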